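# Exponential Families with Polynomial Information Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

For the multinomial and spherical normal families, the Laplacian of the Fisher information metric sends polynomials in the mean parameters to polynomials. We determine all regular exponential families with this property, or equivalently with a polynomial variance function, in every dimension and with no bound on the degree. Up to affine equivalence, they are the products of simple quadratic families and of normal–Wishart families built from Euclidean Jordan algebras. Consequently the degree is always 0, 1, 2 or 4, and the moments of the diffusion kernel, with reflecting boundary conditions, are given by finite matrix exponentials. Regularity, meaning that the natural parameter space is open, cannot be omitted.

## 1 Introduction

The heat kernel of the Fisher information metric attaches a Mercer kernel to a statistical model. Lafferty and Lebanon [15], who introduced these kernels, worked out two examples, the multinomial and the spherical normal, and pointed to computation as the obstacle to using others. This leaves the question of what distinguishes the two examples, and how many models are like them.

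One example is discrete and positively curved, and the other is continuous and negatively curved. In both, however, the Laplacian acts on polynomials in the mean parameters, and the heat equation for a polynomial reduces to a finite linear system. For an exponential family, the first property says that the covariance of the sufficient statistic is a polynomial in its mean.

Such variance functions have a long history. On the line, Morris [19] found the six quadratic families and Letac and Mora [17] the cubic ones. Letac [16] posed the quadratic problem in several dimensions and settled the affine case. Casalis classified the homogeneous quadratic [6] and simple quadratic [7] families, and Hassairi [13] the simple cubic ones. Recent related work includes [8, 22]. The multivariate classifications fix the degree and restrict the form of the polynomial.

In this paper we classify the regular families with polynomial variance function, with neither restriction. The main difficulty is that no bound on the degree is available at the outset. The one-dimensional growth argument does not extend directly, since the normal family with unknown mean and variance is regular and quartic. We show instead that regularity forces the variance to be quadratic with respect to some positive weights on the coordinates. The weights produce a symmetry of an associated Kähler metric, and its Lie algebra of symmetries determines the family.

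Section 2 presents the examples and the main theorem. Section 3 constructs the weights, Section 4 classifies the families that have them, and Section 5 discusses the scope of the result.

## 2 Information Geometry and Polynomial Diffusions

Let $\mu$ be a probability measure on $\mathbb R^d$ that is not concentrated on an affine hyperplane. Set $k(\theta)=\log\int e^{\langle\theta,x\rangle}d\mu$, and assume that $\Theta=\{k<\infty\}$ contains a neighborhood of $0$. The exponential family $P_\theta=e^{\langle\theta,x\rangle-k(\theta)}\mu$ has mean $m=\nabla k(\theta)$ and *variance function* $V(m)=k''(\theta)$. It is *regular* if $\Theta$ is open. In that case $\nabla k$ is an analytic diffeomorphism onto the interior $M$ of the convex hull of the support [3].

Two families are *equivalent* if they differ by an invertible affine map of $x$. Thus we may change $\theta$ affinely and add affine functions to $k$. A family is determined by $k$ on any open set, and products of families correspond to sums of cumulant functions in separate variables.

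Differentiation in $\theta$ in the direction $a$ is, in mean coordinates, the vector field $X_a=V(m)a$. These fields commute. Writing $\partial_i=\partial/\partial m_i$, the symmetry of $k'''$ gives

$$X_j\det V=\Big(\sum_i\partial_iV_{ij}\Big)\det V. \tag{1}$$

The Fisher metric in mean coordinates is $V^{-1}$, so by (1) its Laplacian is

$$\Delta=\sum_{ij}V_{ij}\,\partial_i\partial_j+\frac12\sum_{ij}(\partial_iV_{ij})\,\partial_j. \tag{2}$$

Since $2V_{ij}=\Delta(m_im_j)-m_i\Delta m_j-m_j\Delta m_i$, the Laplacian preserves polynomials exactly when $V$ is polynomial.

Given linear coordinates and weights $w_i\ge0$, assign to $m^\alpha$ the degree $w\cdot\alpha$. We call the weights *admissible* if

$$\deg_wV_{ij}\le w_i+w_j\quad\text{for all } i,j. \tag{3}$$

Equivalently, $\Delta$ does not increase $\deg_w$. The condition is unaffected by translating $m$. By Gram–Schmidt in order of increasing weight, we can always keep the weights and normalize $\nabla k(0)=0$ and $V(0)=I$.

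### 2.1 The Multinomial and Its Relatives

A family is *simple quadratic* if $V(m)-c\,mm^\top$ is affine in $m$ for some constant $c$. Casalis [7] found all such families.

**Theorem 1.** *The simple quadratic families are, up to equivalence, the products of Poisson and normal location families, the multinomials $k=N\log(1+\sum_je^{\theta_j})$, and the families $k=-p\log\phi$ with $p>0$ and $\phi$ one of*

$$1-\sum_{j\le d}e^{\theta_j},\qquad \cos\theta_d-\sum_{j<d}e^{\theta_j},\qquad -\theta_d-\sum_{j\le l}e^{\theta_j}-\tfrac12|\theta'|^2,$$

*where $0\le l<d$ and $\theta'=(\theta_{l+1},\dots,\theta_{d-1})$.*

These families are regular, since $k\to\infty$ at the boundary of its domain. The Fisher geometries of the normal location, Poisson and multinomial families are a line, a half-line and an orthant of a sphere.

For the other three, put $x_j=e^{\theta_j/2}$ for each exponential in $\phi$, put $\tau=-\theta_d-|\theta'|^2/4$, and let $Y$ be, respectively,

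$$(1,x),\qquad\big(\cos\tfrac{\theta_d}2,\ \sin\tfrac{\theta_d}2,\ x\big),\qquad\big(\tfrac{\tau+1}2,\ \tfrac{\tau-1}2,\ \tfrac{\theta'}2,\ x\big).$$

For the Lorentz form, $\langle Y,Y\rangle=\phi$ and $4\langle dY,dY\rangle=\phi''$. Hence $Y/\sqrt\phi$ identifies the Fisher metric with $4p$ times the hyperbolic metric on the region where all $x_j>0$.

### 2.2 Normal–Wishart

Let $J$ be a simple Euclidean Jordan algebra with unit $e$, rank $r$, Peirce constant $\delta$ and quadratic representation $P(x)=2L_x^2-L_{x^2}$; see [10]. Let $T$ be a linear map from $J$ to the symmetric $n\times n$ matrices, $n\ge0$, with $T(e)=I$ and $T(a^2)=T(a)^2$. Such representations describe the covariance models of Jensen [14]. A *normal–Wishart family* is one with cumulant function

$$k(\xi,-a)=-p\log\det a+\tfrac12\langle T(a)^{-1}\xi,\xi\rangle, \tag{4}$$

where $p>0$, $\xi\in\mathbb R^n$ and $a$ lies in the positive cone of $J$.

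Define $q:\mathbb R^n\to J$ by $\operatorname{tr}(a\,q(x))=\frac12\langle T(a)x,x\rangle$, and recall that $\det T(a)=(\det a)^{n/r}$. If $(x,y)$ has cumulant function (4), inverting the Gaussian transform in $\xi$ shows that $y-q(x)$ is independent of $x$. Its Laplace transform is proportional to $(\det a)^{-p'}$, where $p'=p-n/(2r)$. Conversely, adding such a variable to $q(x)$, with $x$ normal, gives (4). By Gindikin's theorem [10, Chapter VII], the family therefore exists exactly when

$$p'\in\{0,\tfrac\delta2,\dots,\tfrac{(r-1)\delta}2\}\cup(\tfrac{(r-1)\delta}2,\infty).$$

The spherical normal is the case $J=\mathbb R$, $p'=0$. The normal family with unknown mean and covariance matrix is another case, and $n=0$ gives the Wishart families.

These families are regular. With $\sigma=a^{-1}$, the means are $\nu=T(\sigma)\xi$ and $p\sigma+q(\nu)$. Differentiating in the natural parameters, in directions $\xi'\in\mathbb R^n$ and $b\in J$, gives

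$$X_{\xi'}\nu=T(\sigma)\xi',\quad X_{\xi'}\sigma=0,\quad X_b\nu=T(\sigma)T(b)\nu,\quad X_b\sigma=P(\sigma)b.$$

So $V$ is polynomial, and weights 1 on $\mathbb R^n$ and 2 on $J$ are admissible. If $n>0$ its degree is four, because the variance of $\operatorname{tr}y$ has quartic part $-\operatorname{tr}(q(\nu)^2)/p$. Translations of $x$ and the maps $x\mapsto T(b)x$ induce affine maps of $(x,y)$ that act transitively on the family. Its Fisher metric is therefore homogeneous.

### 2.3 The Classification

**Theorem 2.** *For a regular exponential family the following are equivalent.*

1. *The Fisher Laplacian maps polynomials in the mean parameters to polynomials.*
2. *The variance function is polynomial.*
3. *In suitable linear coordinates, the Laplacian maps polynomials to polynomials without increasing a weighted degree with weights in $\{1,2\}$.*
4. *The family is equivalent to a product of simple quadratic and normal–Wishart families.*

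*In particular, a polynomial variance function of a regular family has degree 0, 1, 2 or 4.*

We have seen that $4\Rightarrow3\Rightarrow1\Leftrightarrow2$. The implication $2\Rightarrow4$ is the combination of Theorems 4 and 9 below.

By the descriptions above, the Fisher manifold of such a family is a fundamental domain for finitely many commuting reflections of a homogeneous manifold $\hat M$. The mean extends to a smooth invariant function on $\hat M$. The Neumann heat kernel $K_t$ is the heat kernel of $\hat M$ summed over the reflection group.

**Corollary 3.** *For a regular family with polynomial variance function, every polynomial $f$ lies in a finite-dimensional $\Delta$-invariant space of polynomials, and*

$$\int_MK_t(m,m')f(m')\,d\mathrm{vol}(m')=(e^{t\Delta}f)(m),$$

*where $e^{t\Delta}$ is the matrix exponential on that space.*

*Proof.* Take the polynomials of weighted degree at most $\deg_wf$. The diffusion $b_s$ generated by $\Delta$ on the homogeneous manifold $\hat M$ does not explode. With $\varrho=1+\sum_i m_i^{4/w_i}$ we have $\Delta\varrho^n\le C_n\varrho^n$. Thus $E\varrho^n(b_\tau)$ is bounded over stopping times $\tau\le t$, for every $n$. The local martingale $(e^{(t-s)\Delta}f)(b_s)$ is therefore a martingale, and we compare $s=0$ with $s=t$. $\square$

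## 3 Weighted Bounds on the Variance Function

This section proves the following result.

**Theorem 4.** *A regular family with polynomial variance function has admissible weights that are all positive.*

We assume $\nabla k(0)=0$. For an invertible matrix $A$, write $V^A(y)=A^{-1}V(Ay)A^{-\top}$. Weights will come from sequences of such rescalings, whose index we suppress.

**Lemma 5.** *Suppose $V$ is polynomial, $\|A\|\to\infty$, and the coefficients of $V^A$ are bounded by $\|A\|^{o(1)}$. Let $\sigma_i$ be the singular values of $A$. Along a subsequence the left singular vectors converge, and the weights $w_i=\lim\log\sigma_i/\log\|A\|$ exist and are admissible in the limiting basis.*

*Proof.* In the basis of left singular vectors, the coefficient of $m^\alpha$ in $V_{ij}$ is bounded by $\|A\|^{o(1)}\sigma_i\sigma_j\sigma^{-\alpha}$. Since $V(0)>0$, this gives $\sigma_i\ge\|A\|^{-o(1)}$, so the limits can be taken in $[0,1]$. If $w\cdot\alpha>w_i+w_j$, the coefficient tends to zero. $\square$

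Regularity enters through the next lemma, which does not require $V$ to be polynomial. Its proof combines three classical devices: Alexandrov's comparison with cones, an engulfing property like that of Macbeath regions, and É. Borel's growth lemma.

**Lemma 6.** *For a regular family with unbounded support, there are matrices $A$ with $\|A\|\to\infty$ and points $y_*$ with $|y_*|\le d$ such that $Ay\in M$ for $|y-y_*|\le1$, and*

$$\|V^A(y)\|=O(\log^4\|A\|)\quad\text{for }|y-y_*|\le\tfrac12.$$

*Proof.* The sets $\Theta_R=\{k\le R\}$ are compact and convex. By regularity, $k=R$ on $\partial\Theta_R$. For $k(\theta)<R$ define the convex body

$$C(\theta,R)=\{z:\langle z,\theta'-\theta\rangle\le R-k(\theta)\text{ for all }\theta'\in\Theta_R\}.$$

It contains $0$, and it increases with $R$ because $k$ is convex. If $z\in C(\theta,R)$, then $k-\langle z,\cdot\rangle$ is no smaller on $\partial\Theta_R$ than at $\theta$. Hence $z=\nabla k(\theta_z)$ for some $\theta_z$ with $k(\theta_z)<R$. It follows that

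$$\Phi(R)=\sup_\theta\operatorname{vol}C(\theta,R)$$

is finite and nondecreasing.

For $z\in M$ the function $\langle z,\cdot\rangle-k$ is bounded above, so $z/2\in C(0,R)$ for large $R$. Since $M$ has infinite volume, $\Phi(R)\to\infty$. There are arbitrarily large $R$ with

$$\Phi(R+\epsilon)\le2\Phi(R),\qquad\epsilon=(\log\Phi(R))^{-2}.$$

Otherwise, iterating $R\mapsto R+\epsilon$ would give a bounded sequence on which $\Phi$ is unbounded.

For such an $R$ choose $C=C(\theta,R)$ with volume at least $\Phi(R)/2$. Let $\mathbb B$ be the unit ball. John's theorem gives $A$ and $y_*$ with $y_*+\mathbb B\subset A^{-1}C\subset y_*+d\,\mathbb B$. Then $|y_*|\le d$ and $\Phi(R)=O(\|A\|^d)$.

Fix $z\in A(y_*+\frac12\mathbb B)$. The affine function

$$\ell(z')=R-k(\theta)-\langle z',\theta_z-\theta\rangle$$

is nonnegative on $C$, so $\max_C\ell\le N\ell(z)$ with $N=2(d+1)$. Convexity of $k$ gives $\ell(z)\le R-k(\theta_z)$. Thus for $z'\in C$ and $\theta'\in\Theta_R$,

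$$\langle z',\theta'-\theta_z\rangle\le\ell(z')\le N(R-k(\theta_z)).$$

This shows that $C/N\subset C':=C(\theta_z,R+\epsilon)$. Also $\operatorname{vol}C'\le4\operatorname{vol}C$. The convex body $A^{-1}C'$ therefore has bounded volume and contains a ball of radius $1/N$ at bounded distance from the origin. Hence it lies in $N'\mathbb B$, with $N'$ depending only on $d$.

Put $h=R+\epsilon-k(\theta_z)\ge\epsilon$. By the bipolar theorem, $\Theta_{R+\epsilon}$ contains $\theta_z+(h/N')A^{-\top}\mathbb B$. For a unit vector $a$, the variable $Y=\langle a,A^{-1}x\rangle/N'$ thus satisfies $E_{\theta_z}e^{\pm hY}\le e^h$. So $P_{\theta_z}(|Y|>1+s)\le2e^{-hs}$, and $E_{\theta_z}Y^2=O(\epsilon^{-2})=O(\log^4\|A\|)$. $\square$

When the support is bounded we continue the family to complex means. On the line, complex methods for this purpose go back to [2].

**Lemma 7.** *If the support is bounded and $V$ is polynomial, then $\deg V\le2$ and $\det V$ is a product of real affine functions.*

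*Proof.* Let $S$ be the support, let $f_j$ be the distinct irreducible factors of $\det V$ over $\mathbb C$, and let $U=\{\det V\ne0\}\subset\mathbb C^d$. The closed forms $d\theta=V^{-1}dm$ and $dk=\langle m,d\theta\rangle$ continue $\theta$ and $k$ along paths in $U$. Put $\varphi_x=e^{\langle\theta,x\rangle-k}$.

For every polynomial $g$, the function $\hat g(m)=\int g(x)\varphi_x(m)\,d\mu(x)$ is a polynomial, because $\hat1=1$ and $\widehat{x_ig}=(m_i+X_i)\hat g$. Complex measures on $S$ are determined by their moments. Hence $\varphi_x$ is single-valued on $U$ for each $x\in S$.

Given $m_0\in\mathbb C^d$, choose a vector $b$ such that the circle $m+e^{it}b$ lies in $U$ for all $m$ near $m_0$. The mean value property of all the $\hat g$ implies that

$$\varphi_x(m)=\frac1{2\pi}\int_0^{2\pi}\varphi_x(m+e^{it}b)\,dt$$

for $m\in U$ near $m_0$. Thus $\varphi_x$ extends to an entire function. Its logarithmic differential is rational, so it is the exponential of a polynomial times $\prod_jf_j^{\ell_j(x)}$, with integers $\ell_j(x)\ge0$.

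Since $d\log\varphi_x$ is affine in $x$ and $S$ spans affinely, $\ell_j(x)=\langle b_j,x\rangle+c_j$ with real coefficients, and

$$\theta=\sum_jb_j\log f_j+g,\qquad k=-\sum_jc_j\log f_j+g_0,$$

where $g$ and $g_0$ are polynomial. Each $b_j$ is nonzero, because $V^{-1}$ has a pole along $f_j=0$. Taking residues in $dk=\langle m,d\theta\rangle$ shows that $\ell_j$ vanishes on $\{f_j=0\}$. We may therefore take $f_j=\ell_j$, and these functions are positive on $M$.

Symmetry of $V^{-1}$ now gives $g=\nabla Q$ for a polynomial $Q$, and $g_0=\langle m,\nabla Q\rangle-Q$ up to an affine function. Suppose $n=\deg Q\ge2$. On a suitable ray in $\mathbb C^d$, $\operatorname{Re}k$ grows like $|m|^n$, while $\operatorname{Re}\theta=O(|m|^{n-1})$. This contradicts $e^k=\int e^{\langle\theta,x\rangle}d\mu$, since $S$ is bounded. Hence

$$V^{-1}=B^\top\Lambda^{-1}B,$$

where $B$ has rows $b_j$ and $\Lambda=\operatorname{diag}(\ell_j)$.

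Let the rows of $H$ be a basis of $\ker B^\top$, and put $\Gamma=H\Lambda H^\top$. The identities for complementary minors and complementary orthogonal projections give

$$\det V\det\Gamma=c\prod_j\ell_j,\qquad BVB^\top=\Lambda-\Lambda H^\top\Gamma^{-1}H\Lambda,$$

with $c\neq0$. Every $\ell_j$ divides $\det V$, so $\det\Gamma$ is constant. An affine family of real symmetric matrices that has constant determinant and contains a positive definite matrix is constant. Thus $\Gamma$ is constant, and both claims follow. $\square$

*Proof of Theorem 4.* Admissibility depends only on the filtration of linear forms by weight. Any two filtrations have a common adapted basis, and in that basis the sum of admissible weights is admissible. The zero weights are admissible. We can therefore choose admissible weights whose forms of weight zero have weight zero in every admissible system.

Normalize $V(0)=I$, and write $m=(u,v)$ and $\theta=(s,\eta)$, where $u$ collects the coordinates of weight zero. Supposing that there is at least one, we construct admissible weights that are positive on some linear form in $u$. If there are no coordinates $v$, Lemmas 5–7 already do this.

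*Step 1: the marginal family.* By (3), $V_{uu}=V_0(u)$ depends only on $u$. It is the variance function of the regular family with cumulant function $k_0(s)=k(s,0)$. For fixed $\eta$, the function $u$ solves $\partial_su=V_0(u)$. Uniqueness for this system gives, near $0$,

$$k(s,\eta)=k_0(s+\beta(\eta))+\gamma(\eta),$$

which is the structure of a cut [3]. Here $\beta$ and $\gamma$ vanish to first order at $0$, and $\gamma''(0)=I$. Put $\kappa_u=\gamma+\langle u,\beta\rangle$. At the point $(u,v)$ with $v=\nabla\kappa_u(\eta)$,

$$V_{uv}=V_0\beta',\qquad V_{vv}=\kappa_u''+\beta'^\top V_0\beta'. \tag{5}$$

For fixed small $\eta$ these identities are polynomial in $u$, so they hold for all $u$. The matrix $G(u)=\kappa_u''(0)=V_{vv}(u,0)$ is affine in $u$. It is positive definite on the mean domain $M_0$ of $k_0$, since $\nabla k(s,0)=(\nabla k_0(s),0)$.

*Step 2: a factorization.* We claim that there is a smooth matrix function $N(\eta)$ near $0$, independent of $u$, with $N(0)=I$ and

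$$\kappa_u''(\eta)=N(\eta)\,G(u)\,N(\eta)^\top. \tag{6}$$

Group the coordinates of $v$ into blocks of increasing weight. By (5) at $u=0$, the function $\partial\beta/\partial\eta_j$ is a polynomial of weighted degree at most $w_j$ in $\nabla\gamma(\eta)$. The Jacobian $\kappa_u''(\gamma'')^{-1}$ is therefore block lower triangular, with diagonal blocks independent of $\eta$. At $\eta=0$ it equals the symmetric matrix $G(u)$, which is thus block diagonal.

Write $\gamma''=NN^\top$, with $N$ block lower triangular and with positive definite symmetric diagonal blocks $N_j$. The matrix $N^{-1}\kappa_u''N^{-\top}$ is symmetric and block lower triangular, with diagonal blocks $N_j^{-1}G_jN_j$. Symmetry of these blocks means that $G_j$ commutes with $N_j^2$, hence with $N_j$. This proves (6).

*Step 3: the rescaling.* We choose matrices $A$ with $\|A\|\to\infty$, and bounded points $y_*$, with two properties. First, the coefficients of $V_0^A$ are bounded by $\|A\|^{o(1)}$. Second, $G_*=G(Ay_*)$ is invertible, and with $B=|G_*|^{1/2}$ the affine function

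$$\tilde G(y)=B^{-1}G(Ay)B^{-1}$$

has bounded coefficients.

If $M_0$ is unbounded, apply Lemma 6 to $k_0$. The first property holds because $V_0^A$ has fixed degree. The second holds because $\tilde G(y_*)=I$ and $\tilde G>0$ on the unit ball about $y_*$.

If $M_0$ is bounded, take $A=tI$ with $t\to\infty$. Lemma 7 gives the first property. By (1), the zero set of $\det V$ is invariant under the complex flows of the $X_a$. The flows in the $s$ directions preserve $\{v=0\}$ and are locally transitive on its connected subset $\{\det V_0\ne0\}$. Thus $\det V(u,0)=\det V_0\det G$ has no zeros there, and by Lemma 7 $\det G$ is a product of real affine functions.

The eigenvalues of $G(u)-I$ are then linear forms in $u$. Real symmetric matrices with this property commute, by the theorem of Motzkin and Taussky [20]. So $G$ is diagonal in a fixed orthonormal basis. Any $y_*$ at which none of the nonzero linear forms vanishes gives the second property.

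In both cases $B^{-2}=\tilde G(0)$ is bounded, and $\|B\|=O(\|A\|^{1/2})$.

*Step 4: a uniform neighborhood.* Let $e_i$ be an orthonormal eigenbasis of $G_*$. Its eigenvalues $\lambda_i$ are bounded away from zero. Put $f_l=N^{-\top}e_l$ and $c^l=N^{-1}\partial_{f_l}N$. The matrices $c^l$ are uniformly bounded near $\eta=0$. By (6),

$$\kappa_{Ay_*}'''(f_l,f_i,f_j)=c^l_{ij}\lambda_j+c^l_{ji}\lambda_i.$$

Symmetry in $l$ and $j$ gives $c^l_{ij}\lambda_j=O(|\lambda_i|+|\lambda_l|)=O(|\lambda_i\lambda_l|)$. Multiplying by $c^l_{ij}=O(1)$ yields

$$c^l_{ij}\,|\lambda_j|^{1/2}|\lambda_i\lambda_l|^{-1/2}=O(1). \tag{7}$$

Set $\tilde N(\zeta)=B^{-1}N(B^{-1}\zeta)B$. The numbers in (7) are the entries of $\tilde N^{-1}\partial\tilde N$, where the derivative is taken in the direction $\tilde N^{-\top}e_l$. Hence $\|D\tilde N\|=O(\|\tilde N\|^2)$, and $\tilde N=I+O(|\zeta|)$ on a ball of fixed radius.

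Now let $\Psi(y,\zeta)=B^{-1}\nabla\kappa_{Ay}(B^{-1}\zeta)$. Then $\Psi(y,0)=0$ and $D_\zeta\Psi=\tilde N\tilde G(y)\tilde N^\top$. On a fixed neighborhood of $(y_*,0)$, this derivative is within $\frac12$ of the orthogonal matrix $\tilde G(y_*)$. The image of that neighborhood under $(y,\zeta)\mapsto(y,\Psi)$ therefore contains a ball of fixed radius about $(y_*,0)$. Also $D_y\Psi$ is bounded, because $\Psi$ is bounded and affine in $y$.

By (5), the blocks of $V^{A\oplus B}$ at $(y,\Psi)$ are

$$V_0^A,\qquad V_0^A(D_y\Psi)^\top,\qquad D_\zeta\Psi+(D_y\Psi)V_0^A(D_y\Psi)^\top.$$

They are bounded by $\|A\|^{o(1)}$ on that ball, and hence so are the coefficients of $V^{A\oplus B}$. The largest singular value of $A\oplus B$ belongs to $A$. Lemma 5 thus gives admissible weights in which a linear form in $u$ has weight one, a contradiction. $\square$

## 4 Symmetries of the Fisher Geometry

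We need one result on graded Lie algebras, due to Cartan and to Kobayashi and Nagano; see [24, Theorem 5.2] and [11, Section 3.1].

**Theorem 8.** *Let $\mathfrak g_{-1}\oplus\mathfrak g_0\oplus\mathfrak g_1$ be a graded complex simple Lie algebra, realized by constant, linear and quadratic vector fields on $\mathfrak g_{-1}$. If $\mathfrak g_0\ne\mathfrak{gl}(\mathfrak g_{-1})$, then every homogeneous quadratic field whose directional derivatives lie in $\mathfrak g_0$ belongs to $\mathfrak g_1$.*

For any such grading, $\mathfrak g_0=[\mathfrak g_{-1},\mathfrak g_1]$ acts irreducibly on $\mathfrak g_{-1}$. Using these facts we prove the following, without assuming regularity.

**Theorem 9.** *An exponential family with polynomial variance function and positive admissible weights is equivalent to a product of simple quadratic and normal–Wishart families.*

We use the Kähler metric with potential $k(\theta+\bar\theta)$, a standard construction [23]. Molitor [18] computed its symmetries for the univariate normal family. Lemma 10 uses Calabi's diastasis [5], and for unit weights it corresponds to Pommeret's orthogonality theorem [21]. Lemma 11 follows the pattern of the structure theory of homogeneous Kähler manifolds [4, 9]. A rigidity result for commuting vector fields, related to our use of Theorem 8, appears in [12].

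Normalize $\nabla k(0)=0$ and $k''(0)=I$. Near $0\in\mathbb C^d$ we have holomorphic coordinates $\theta$ and $z=\nabla k(\theta)$, which agree to first order. Let $\mathfrak g$ be the real Lie algebra of germs at $0$ of holomorphic Killing fields. Its elements are determined by their 1-jets. Write $\operatorname{ev}Y=Y(0)$ and $\mathfrak k=\ker\operatorname{ev}$. The imaginary translations form an abelian subalgebra $\mathfrak a=\{iX_a:a\in\mathbb R^d\}$.

**Lemma 10.** *The elements of $\mathfrak k$ are skew-Hermitian linear fields in $z$, and $Z=i\sum_jw_jz_j\partial_{z_j}$ belongs to $\mathfrak k$.*

*Proof.* Let $\psi$ be the inverse of $\nabla k$. For a multi-index $\gamma\ne0$, write $\partial_\theta^\gamma k=k_\gamma(z)$. Taylor's formula gives

$$D(z,\zeta):=k(\psi(z)+\psi(\zeta))-k(\psi(z))-k(\psi(\zeta))=\sum_{\gamma\ne0}\big(k_\gamma(z)-k_\gamma(0)\big)\frac{\psi(\zeta)^\gamma}{\gamma!}. \tag{8}$$

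The function $D(z,\bar z)$ is the unique potential without purely holomorphic or antiholomorphic terms, so a holomorphic isometry fixing $0$ preserves it. The part of $D$ linear in $\zeta$ is $\langle z,\zeta\rangle$. Comparing these parts shows that the isometry is linear and unitary.

Since $X_i$ raises degree by at most $w_i$, we have $\deg_wk_\gamma\le w\cdot\gamma$. The coefficient of $\theta^\gamma$ in $z_i(\theta)$ is $\partial_ik_\gamma(0)/\gamma!$, which vanishes unless $w\cdot\gamma\ge w_i$. This property is preserved by inversion of power series, so every monomial of $\psi_i$ has weight at least $w_i$. A monomial $z^\alpha\zeta^\beta$ in (8) therefore satisfies $w\cdot\alpha\le w\cdot\beta$. Symmetry of $D$ forces equality, so $Z$ preserves $D(z,\bar z)$. $\square$

**Lemma 11.** *There are decompositions $\mathfrak g=\mathfrak n\rtimes\mathfrak l$ and $\mathfrak l=\mathfrak c\oplus\bigoplus_j\mathfrak s_j$, and an orthogonal decomposition $\mathbb R^d=F\oplus\bigoplus_jE_j$, with the following properties.*

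1. *The ideal $\mathfrak n$ is abelian, $\operatorname{ev}:\mathfrak n\to F_{\mathbb C}$ is bijective, $\mathfrak c\subset\mathfrak k$, and $\operatorname{ev}\mathfrak s_j=E_{j,\mathbb C}$.*
2. *The field $iX_a$ lies in $\mathfrak n+\mathfrak c$ for $a\in F$, and in $\mathfrak c+\mathfrak s_j$ for $a\in E_j$.*
3. *Each $\mathfrak s_{j,\mathbb C}$ is simple, with a grading $\mathfrak g_{-1}\oplus\mathfrak g_0\oplus\mathfrak g_1$ whose outer terms are complex conjugate. The grading is given by $-i\operatorname{ad}Z_j$, where $Z_j\in\mathfrak k\cap\mathfrak s_j$ acts as $i$ on $E_{j,\mathbb C}$.*

*Proof.* Since the weights are positive, multiplication by $i$ is a real polynomial in $Z$. Every $\operatorname{ad}Z$-invariant subspace of $\mathfrak g$ thus evaluates to a complex subspace. In particular, $\operatorname{ev}\mathfrak g=\mathbb C^d$. The Kähler form at $0$ defines a 2-cocycle $\omega$ on $\mathfrak g$ with kernel $\mathfrak k$.

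Let $\mathfrak n$ be the nilradical. An element of $\mathfrak n\cap\mathfrak k$ is both nilpotent and skew-Hermitian on $\mathbb C^d$, so it is zero. The intersection of $[\mathfrak n,\mathfrak n]$ with the center of $\mathfrak n$ is an ideal, and is isotropic by the cocycle identity. It evaluates to a complex subspace, so it is zero. Hence $\mathfrak n$ is abelian.

The $\omega$-orthogonal complement $\mathfrak l$ of $\mathfrak n$ is a subalgebra containing $\mathfrak k$. It is isomorphic to $\mathfrak g/\mathfrak n$, hence reductive. Its center commutes with $Z$ and so lies in $\mathfrak k$. Let $\mathfrak c$ be the sum of the center and the simple ideals contained in $\mathfrak k$, and let $\mathfrak s_j$ be the other simple ideals. These are mutually $\omega$-orthogonal, so $\mathbb C^d$ is the orthogonal sum of $\operatorname{ev}\mathfrak n$ and the $\operatorname{ev}\mathfrak s_j$.

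Fix $\mathfrak s=\mathfrak s_j$. Put $\mathfrak k_j=\mathfrak k\cap\mathfrak s$ and $d_j=\dim_{\mathbb C}\operatorname{ev}\mathfrak s$. Let $\mathfrak a_j$ be the projection of $\mathfrak a$ to $\mathfrak s$, and let $\mathfrak q$ be the kernel of evaluation on $\mathfrak s_{\mathbb C}$.

By Whitehead's lemma, $\omega(x,y)=\mathcal K(H,[x,y])$ on $\mathfrak s$, where $\mathcal K$ is the Killing form and $H$ has centralizer $\mathfrak k_j$. The action of $\mathfrak k_j$ on 1-jets is skew, so $\mathfrak k_j$ is compactly embedded. A maximal abelian subalgebra $\mathfrak t\subset\mathfrak k_j$ contains $H$ and is therefore a compact Cartan subalgebra. Thus $\mathfrak s_{\mathbb C}$ is simple. Since $\mathfrak q+\bar{\mathfrak q}=\mathfrak s_{\mathbb C}$, the subalgebra $\mathfrak q$ is parabolic, with Levi factor $\mathfrak k_{j,\mathbb C}$. Call its nilradical $\mathfrak g_1$.

We have $\mathfrak a_{j,\mathbb C}+\mathfrak q=\mathfrak s_{\mathbb C}$. Suppose $\mathfrak q'\supset\mathfrak q$ is a proper subalgebra and $x\in\mathfrak a_{j,\mathbb C}\cap\mathfrak q'$. By the Poincaré–Birkhoff–Witt theorem, the ideal generated by $x$ is $U(\mathfrak q')U(\mathfrak a_{j,\mathbb C})x\subset\mathfrak q'$. So $x=0$. It follows that $\dim\mathfrak a_j=d_j$ and that $\mathfrak q$ is maximal.

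The center of $\mathfrak k_j$ is therefore spanned by $H$, and $i\alpha(H)$ has one sign for all roots $\alpha$ of $\mathfrak g_1$. For a root vector $x\in\mathfrak g_1$,

$$i\omega(x,\bar x)=i\alpha(H)\mathcal K(x,\bar x).$$

The left side has constant sign because the metric is positive, so $\mathcal K(x,\bar x)$ has constant sign too.

If that sign is positive, $\mathfrak k_j$ is the compact part of a Cartan decomposition, and $[\mathfrak g_1,\mathfrak g_1]\subset\mathfrak g_1\cap\mathfrak k_{j,\mathbb C}=0$. If it is negative, $\mathfrak s$ is compact, so $d_j=\dim\mathfrak a_j\le\dim\mathfrak t$. The $d_j$ roots of $\mathfrak g_1$ span the dual of $\mathfrak t_{\mathbb C}$ by simplicity. They are thus independent, and again $\mathfrak g_1$ is abelian.

In both cases $\bar{\mathfrak g}_1\oplus\mathfrak k_{j,\mathbb C}\oplus\mathfrak g_1$ is a grading. Its grading derivation is inner, which gives $Z_j$.

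Finally, $\mathfrak a\cap(\mathfrak n+\mathfrak c)$ has dimension at least $d-\sum d_j=\dim_{\mathbb C}\operatorname{ev}\mathfrak n$, and it evaluates injectively into $i\mathbb R^d\cap\operatorname{ev}\mathfrak n$. Equality of dimensions follows. Hence $\operatorname{ev}\mathfrak n=F_{\mathbb C}$ for a real subspace $F$, and $\mathfrak a$ maps onto $\bigoplus\mathfrak a_j$. For $a\perp F$ we have $iX_a\in\mathfrak l$. Take $E_j\subset F^\perp$ to be the inverse image of $\mathfrak a_j$. $\square$

Put $E=\bigoplus E_j$. The local orbit of $\mathfrak l$ through $0$ is a complex submanifold of dimension $\dim E$ containing $iE$, so it is $E_{\mathbb C}$. Along this orbit the fields in $\mathfrak c$ vanish, and those in $\mathfrak n$ are normal to it. By property 2, $k''(F,E)=0$ on $E$. Hence $\nabla_Fk=0$ on $E$, and the orbit is $E_{\mathbb C}$ in the coordinates $z$ as well.

**Lemma 12.** *There are mutually orthogonal nonzero vectors $\lambda\in F$, with orthogonal complement $F_0$ in $F$, and a linear map $T$ from $E$ to the symmetric operators on $F_0$, such that*

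$$k(\theta)=k(\eta)+\tfrac12\langle(I-T(\eta))^{-1}\xi,\xi\rangle+\sum_\lambda\frac{e^{\langle\lambda,\theta\rangle}-1-\langle\lambda,\theta\rangle}{|\lambda|^2}. \tag{9}$$

*Here $\eta$ and $\xi$ are the components of $\theta$ in $E$ and $F_0$.*

*Proof.* For $c\in F_{\mathbb C}$, let $N_c\in\mathfrak n$ have value $c$ at $0$, and set $\rho(a)c=\operatorname{ev}[iX_a,N_c]$. The real-linear operators $\rho(a)$ commute and are infinitesimally symplectic. In the coordinates $\theta$, we have $N_c(ia)=e^{\rho(a)}c$.

For $a,b\in F$, the operator $\rho(a)$ comes from $\mathfrak c$ and is skew-Hermitian, and $[X_a,X_b]=0$ gives $\rho(a)b=\rho(b)a$. Consider a joint eigenspace on which $\rho(a)=-i\langle\lambda,a\rangle$, with $\lambda\neq0$. The last identity shows that the orthogonal projection onto it annihilates $\lambda^\perp$, so it is $\mathbb C\lambda$. These vectors $\lambda$ are therefore orthogonal.

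For $a\in E$, the $\mathfrak n$-components of the commutation relations show that $\rho(a)$ annihilates $iF$. Being infinitesimally symplectic, it has the form $\xi+i\xi'\mapsto-2iT(a)\xi$ with $T(a)$ symmetric. It commutes with $\rho(\lambda)$, so $T(a)\lambda=0$. Thus

$$N_c(\theta)=e^{-\langle\lambda,\theta\rangle}c\quad(c\in\mathbb C\lambda),\qquad N_c(\theta)=c-2T(\eta)\operatorname{Re}c\quad(c\in F_{0,\mathbb C}). \tag{10}$$

The Kähler form is constant on any pair of commuting symplectic fields. Apply this to (10) at real $\theta$, where the metric is $k''(2\theta)$. The restriction of $k''(\theta)$ to $F$ is then block diagonal, equal to $(I-T(\eta))^{-1}$ on $F_0$ and to $e^{\langle\lambda,\theta\rangle}$ on $\mathbb R\lambda$. Since $\nabla_Fk=0$ on $E$, integration gives (9). $\square$

*Proof of Theorem 9.* The last sum in (9) is the cumulant function of a product of Poisson families. It remains to identify the first two terms.

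*Step 1: the restriction to $E$.* Write $y=\nabla k(\eta)$ for the mean coordinates on $E_{\mathbb C}$. There $-iZ_j$ is the Euler field of $E_j$, so the graded pieces of $\mathfrak s_{j,\mathbb C}$ act by constant, linear and quadratic fields. They commute with the constant and Euler fields of the other blocks, so they involve only $E_j$. The action is faithful by simplicity.

By Lemma 11, $k|_E=\sum k_j$, where $k_j$ has variance function

$$V_j(y)=I+B_y+Q_y.$$

Here $B_ya=B_ay$ and $B_a\in\mathfrak g_0$, and the quadratic field $y\mapsto Q_ya$ lies in $\mathfrak g_1$. These fields span $\mathfrak g_1$, because conjugation exchanges the constant and quadratic parts of $iX_a$.

Let $Q_{x,y}$ be the symmetric bilinear map with $Q_{y,y}=Q_y$. The operators $x\mapsto Q_{x,y}a$ span $\mathfrak g_0$. The terms of bidegree $(2,2)$ in (8) give

$$\langle Q_{x,y}a,b\rangle=\langle Q_{a,b}x,y\rangle. \tag{11}$$

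*Step 2: the covariance on $F_0$ is affine in $y$.* Expand $S=(I-T(\eta))^{-1}=I+\sum_{n\ge1}S_n(y)$ in homogeneous polynomials. In the coordinates $z$, along $E_{\mathbb C}$, the second formula in (10) becomes $N_c=c-(S-I)\bar c$.

The field $Z'=\sum Z_j$ commutes with $\mathfrak c$. It therefore preserves $F_{0,\mathbb C}$, where it acts as $iH$ with $H$ Hermitian. The relation $[Z',N_c]=N_{-iHc}$ reads $nS_n=HS_n+S_n\bar H$. For real $y$, taking real parts gives

$$nS_n=H_0S_n+S_nH_0,\qquad H_0=\operatorname{Re}H. \tag{12}$$

So $S_n$ maps the $s$-eigenspace of $H_0$ into its $(n-s)$-eigenspace.

Now $S_1=T(y)$ and $S_2=T(y)^2+T(\eta_2)$, where $\eta_2$ is the quadratic part of $\eta(y)$. For an eigenvector $\xi$ with $s\notin\{\frac12,1\}$, both $\langle S_2\xi,\xi\rangle$ and $\langle T(\eta_2)\xi,\xi\rangle$ vanish. Hence $T(y)\xi=0$. The same holds for $s=1$, by symmetry of $T(y)$ and the case $s=0$.

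Thus $S-I$ is supported on the $\frac12$-eigenspace, and (12) gives $S=I+T(y)$. The identity $X_aS=ST(a)S$ now yields, for $y,a\in E$,

$$T(B_ya)=T(y)T(a)+T(a)T(y),\qquad T(Q_ya)=T(y)T(a)T(y). \tag{13}$$

If $y$ and $a$ belong to different blocks, the left sides vanish. Then $T(a)T(y)^2=0$, and so $T(a)T(y)=0$. The spans $F_j$ of the ranges of $T(E_j)$ are therefore orthogonal. The first two terms of (9) split over the spaces $E_j\oplus F_j$, with a normal location factor on the rest of $F_0$. Each summand is the cumulant function of a marginal distribution.

*Step 3: blocks with $F_j\ne0$.* By (13), the kernel of $T$ on $E_j$ is $\mathfrak g_0$-invariant, so it is zero. Thus $T$ identifies $E_j$, with product $xy=\frac12B_xy$, with a Jordan algebra of symmetric operators on $F_j$. This algebra contains the identity, because the sum of the squares of a basis is invertible. Write $T(e)=I$. Then (13) gives $V_j(y)=P(e+y)$.

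The algebra is simple, since its ideals are $\mathfrak g_0$-invariant. The inner product is associative, so it equals $p\operatorname{tr}(xy)$ for some $p>0$ [10, Chapter III]. Integrating the variance function gives $k_j(\eta)=-p\log\det(e-\eta)-\langle e,\eta\rangle$. The factor on $E_j\oplus F_j$ is therefore (4).

*Step 4: blocks with $F_j=0$.* Suppose first that $\mathfrak g_0=\mathfrak{gl}(E_{j,\mathbb C})$. Its only submodule of dimension $d_j$ among the quadratic fields consists of the fields $\ell(y)y$ with $\ell$ linear. Symmetry then gives $Q_y=c\,yy^\top$, and the factor is simple quadratic.

Otherwise $d_j>1$, and Theorem 8 gives $B_yy=2Q_ye$ for some $e$, which we may take real. By (11), $B_y=2Q_{e,y}$. Hence $V_j=C+Q_x$, where $x=e+y$ and $C=I-Q_e$.

The part of $[X_a,X_b]=0$ that is linear in $x$ is $Q_{x,Ca}b=Q_{x,Cb}a$. It says that $\Lambda C=C\Lambda^\top$ for all $\Lambda\in\mathfrak g_0$. The range of $C$ is thus invariant, so $C$ is zero or invertible. Applying the identity to two elements and to their commutator gives $[\Lambda,\Lambda']C=0$. An irreducible algebra in dimension $d_j>1$ is not abelian, so $C=0$.

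The operators $L_x=Q_{e,x}$ now define a commutative product with unit $e$ and $x^2=Q_xe$. The relation $[X_e,X_a]=0$ is

$$L_xQ_x=Q_{x,x^2}.$$

Differentiating in the direction $e$ gives $Q_x=2L_x^2-L_{x^2}$. The right side of the display is symmetric, so $L_x$ commutes with $Q_x$, and hence with $L_{x^2}$. This is the Jordan identity. As in Step 3, the algebra is simple and Euclidean, and the factor is (4) with $n=0$. $\square$

This completes the proof of Theorem 2.

## 5 Discussion

The two examples of [15] represent the only two ways in which a regular exponential family can have a polynomial Fisher Laplacian. The multinomial belongs to the simple quadratic families, whose indecomposable members have constant curvature and heat kernels given by reflection. The spherical normal belongs to the normal–Wishart families, whose Fisher manifolds are homogeneous. All other examples are products. With bounded support, only products of multinomials occur.

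For a regular family, preserving polynomials already forces the moment equations of the diffusion to close at every order. Without regularity this fails. The inverse Gaussian family has $V(m)=m^3$, and by (2) the degree of $\Delta^nm$ grows without bound. Theorem 9 shows, conversely, that positive admissible weights imply regularity. So among families with polynomial variance function, regularity is equivalent to the existence of such weights.

Diffusion operators preserving a weighted degree have been studied without reference to a statistical model, notably by Bakry, Orevkov and Zani [1]. What makes a classification in all dimensions possible here is that the rows of $V$ commute as vector fields.

The result concerns full exponential families in their mean coordinates. It does not classify the nonregular families with polynomial variance, or models whose heat kernels become explicit in other coordinates. For the normal–Wishart families it gives the moments of the kernel, but not a closed form for the kernel itself. Curved and latent variable models lack the commuting fields, and would need a different approach.
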